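# A short proof of the O(N⁴) bound for the quality control station configuration problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A serial line has $N$ unreliable machines, and each may be followed by a quality control station (QCS) that scraps every defective product. There are no holding costs. Penn and Raviv proved that the QCS locations and the production rate that maximize the steady state profit per time unit can be found with $O(N^4)$ arithmetic operations and $O(N^2)$ space.

We give a short, self-contained proof of their theorem. Its key ingredient, a classification of the $2^N$ configurations by their first bottleneck, turns out to be unnecessary: it is enough to try zero and the reciprocals of the entries of an $N\times 2N$ multiplication table as production rates. The resulting algorithm has the same time bound and needs only $O(N)$ space.

*Keywords:* Inspection allocation; Serial production line; Dynamic programming

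## 1. Introduction

Inspection costs money, but it saves the work that would be spent on products that are already defective. Lindsay and Bishop [2] treated this trade-off by dynamic programming, and White [8] by shortest routes. Surveys are given in [6,7]. Inspection also relieves the downstream machines, and so affects the rate at which the line can run. Penn and Raviv therefore optimized the QCS locations and the rate together, approximately in the presence of holding costs [3] and exactly in their absence [4]. Raviv [5] later gave an efficient algorithm for a variant with rework.

This paper concerns the main result of [4], Theorem 4.5 there. The original proof, which is the only one we know for this model, first shows that a profitable optimal solution runs at the largest rate that its configuration allows. It then determines these largest rates. For this it defines the first bottleneck of a configuration, partitions the configurations by the uninspected stretch of the line that contains it, and proves that the largest rate is constant on each class. A dynamic program is run once per class.

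We observe that there is no need to know which rates are largest rates, or which configurations have them. Every capacity constraint reads

$$\text{rate}\times\text{survival probability}\times\text{mean service time}\le 1,$$

and the whole instance supplies only $N$ such probabilities and $2N$ such times. We try every combination, even those that make no physical sense, since a superfluous trial does no harm. This replaces the bottleneck analysis by three sentences, the first three in the proof of Theorem 4.2. The stations are never grouped into stretches or arcs, as they would be in a shortest route formulation.

The scheme of solving a fixed-rate problem for each rate in a list is that of [4]. So is the recurrence in Section 3, which we evaluate in a single array and prove from scratch. Trying every possible value of a bottleneck is a classical device; see, for example, Berman, Einav and Handler [1]. We were unable to consult the full text of [5], and make no comparison with its arguments for the rework model. No result from the literature is used in our proof.

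Section 2 states the problem. Section 3 treats a fixed rate, Section 4 proves the theorem, and Section 5 has some closing comments.

## 2. Preliminaries and notations

We use the model of [4]. Products enter at rate $a\ge0$ and visit the machines $M_1,\dots,M_N$ in order. Machine $M_k$ has mean processing time $x_k$ and cost $c_k$ per product. A good product stays good at $M_k$ with probability $p_k$, and a defective one stays defective. Put
$$q_0=1,\qquad q_i=p_1\cdots p_i \quad (1\le i\le N).$$

A *configuration* is a set $Y\subseteq\{1,\dots,N\}$. For $k\in Y$, a station $QC_k$ follows $M_k$ and removes exactly the defective products. It has mean inspection time $x'_k$, cost $c'_k$ per product, and fixed cost $f'_k\ge0$ per time unit. A finished product earns $r_G$ if it is good and incurs a penalty $r_B$ otherwise. All mean times are nonnegative, and $x_1>0$. These data form a *QCS system*.

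For $1\le k\le N+1$, let $L_k$ be the largest element of $Y\cup\{0\}$ below $k$. The products that reach $M_k$, and $QC_k$ if it is installed, are those that were good at the last inspection. They arrive at rate $aq_{L_k}$. The pair $(Y,a)$ is *eligible* if no station is overloaded, that is, if
$$a\,q_{L_k}x_k\le1\quad(1\le k\le N),\qquad a\,q_{L_k}x'_k\le1\quad(k\in Y).\tag{1}$$

The costs per time unit of $M_k$ and $QC_k$ under a flow $b$ are
$$m_k(b)=\begin{cases}c_kb,& bx_k\le1,\\ \infty,&\text{otherwise,}\end{cases}\qquad m'_k(b)=\begin{cases}f'_k+c'_kb,& bx'_k\le1,\\ \infty,&\text{otherwise.}\end{cases}$$
Defective products leave the end of the line at rate $a(q_{L_{N+1}}-q_N)$. The cost per time unit is therefore
$$C(Y,a)=\sum_{k=1}^N m_k(aq_{L_k})+\sum_{k\in Y}m'_k(aq_{L_k})+a(q_{L_{N+1}}-q_N)\,r_B,\tag{2}$$
which is finite exactly when $(Y,a)$ is eligible. The profit is $P(Y,a)=aq_Nr_G-C(Y,a)$. This is the objective given by Eqs. (2)–(4) and (8) of [4]; the penalty term in Eq. (7) there is misprinted.

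The *cost minimization problem* is to minimize $C(Y,a)$ over $Y$ for a given $a$. The *profit maximization problem* is to maximize $P(Y,a)$ over both $Y$ and $a$. As in [4], an arithmetic operation or comparison takes one unit of time, and a number takes one unit of space.

## 3. The cost minimization problem

We decide on $QC_N,\dots,QC_1$ in turn. For each possible location $i$ of the previous inspection, we keep a cost $H_i$ and the location $n_i$ of the next one.

**Algorithm 3.1** (*Fixed rate*).

*Input:* A QCS system and a rate $a\ge0$.

1. For $i=0,\dots,N$, set $H_i\leftarrow a(q_i-q_N)r_B$ and $n_i\leftarrow N+1$.
2. For $k=N,\dots,1$ (*round* $k$), and for $i=0,\dots,k-1$, set
$$H_i\leftarrow m_k(aq_i)+\min\{H_i,\ m'_k(aq_i)+H_k\},\tag{3}$$
and set $n_i\leftarrow k$ if the second entry of the minimum was strictly smaller.

*Output:* $H_0$ and the configuration $\{n_0,n_{n_0},\dots\}$, where the chain stops before $N+1$.

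**Proposition 3.2.** *Algorithm 3.1 returns $\min_Y C(Y,a)$ and a configuration attaining it, in $O(N^2)$ time and $O(N)$ space.*

**Proof.** Let the *$k$-tail* of (2) consist of the penalty and the summands with index at least $k$. We claim that after round $k$, for each $i<k$, the entry $H_i$ is the least value of the $k$-tail given $L_k=i$, and that the chain $n_i,n_{n_i},\dots$ attains it. Step 1, regarded as round $N+1$, makes this true for $k=N+1$.

Assume the claim for $k+1$, and let $L_k=i$. Machine $M_k$ costs $m_k(aq_i)$. If $k\notin Y$, then $L_{k+1}=i$, and the rest costs $H_i$ at best. If $k\in Y$, then $L_{k+1}=k$, and the rest costs $m'_k(aq_i)+H_k$ at best. Update (3) takes the cheaper option and $n_i$ records it. Round $k$ changes no entry of index $k$ or more, so $H_k$ and the continuations of the chains are intact. This proves the claim, and its case $k=1$, $i=0$ is the assertion. There are $N(N+1)/2$ updates on arrays of length $N+1$. □

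## 4. The profit maximization problem

**Algorithm 4.1** (*Free rate*).

*Input:* A QCS system.

Run Algorithm 3.1 for $a=0$, and for every rate
$$a=\frac1{q_i\,t},\qquad 0\le i<N,\quad t\in\{x_1,\dots,x_N,x'_1,\dots,x'_N\},\quad q_it>0.\tag{4}$$

*Output:* Among the resulting pairs $(Y,a)$, one whose profit $aq_Nr_G-H_0$ is largest.

**Theorem 4.2.** *For every QCS system, Algorithm 4.1 solves the profit maximization problem in $O(N^4)$ time and $O(N)$ space.*

**Proof.** Fix $Y$. Each inequality in (1) has the form $aq_it\le1$ with $i$ and $t$ in the ranges given in (4), and $ax_1\le 1$ is one of them, so the eligible rates form an interval $[0,U]$ with $U$ in the list (4). On this interval $P(Y,a)$ is affine in $a$, so it is largest at $0$ or at $U$.

Hence some optimal pair has a rate that the algorithm tries. By Proposition 3.2, the configuration found at that rate is optimal too. There are at most $2N^2+1$ rates, each taking $O(N^2)$ time. They are generated one at a time and only the best pair so far is kept, so $O(N)$ space suffices. □

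This completes the proof of the bounds of [4]. Theorem 4.5 of [4] is phrased as the correctness of a particular procedure, Algorithm 4.4 there, and that statement follows as well.

**Remark 4.3.** The procedure of [4] starts from $(\emptyset,0)$, which is optimal at rate $0$ because $f'_k\ge0$. For $0\le i<j\le N+1$ it tries the rate $1/(q_i\bar x)$ whenever this is defined. Here $\bar x$ is the largest mean time among $M_{i+1},\dots,M_j,QC_j$, with the last two omitted if $j=N+1$. Each trial evaluates the recurrence (3) with all rounds stored, in $O(N^2)$ time and space.

It remains to check that the rate $U$ in the proof above is tried. Take an inequality $Uq_{L_k}t=1$ of (1) that is tight, put $i=L_k$, and let $j$ be the next element of $Y\cup\{N+1\}$ after $i$. The stations just listed include the tight one, and all of them receive the flow $Uq_i$ without overload. Thus $t=\bar x$ and $U=1/(q_i\bar x)$, as required.

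## 5. Discussion

The proof rests on two facts. For a fixed configuration, the best rate is an endpoint of an interval. For a fixed rate, the stations from $M_k$ onward depend on the earlier decisions only through the location of the last inspection. We pay for ignoring the bottleneck structure with a list about four times as long as that of [4]. The order of the running time is unchanged.

Linearity of the operating costs was used only to place the maximum at an endpoint, and convexity of the profit is enough for that. Theorem 4.2 therefore holds, with the same proof, when $c_kb$ and $c'_kb$ are replaced by real-valued concave functions of $b\ge0$ that can be evaluated in constant time. This allows for economies of scale at each station. The argument does not cover holding costs, under which the best rate may lie inside the eligible interval.
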